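# The Optimal Binary Readout of a Quantum Perceptron at Large Training Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametrized circuits allow one to shape the readout that turns the weighted input of a perceptron into a label. Benatti *et al.* found that square-wave readouts of any fixed frequency share the classical asymptotic Gibbs error $0.625/\alpha$, where $\alpha$ is the number of examples per weight. We determine how much a general binary readout can gain. We take a spherical teacher and uniform binary inputs, and send the dimension to infinity before $\alpha$. The readout may be noisy and may be tuned to $\alpha$. It must be continuous almost everywhere and give each label probability at least a fixed $p>0$. We prove that the smallest error over these readouts is $(a/\alpha)[1-(b_p+o(1))\ln\alpha/\alpha^2]$, where $a\simeq0.442$ for the best learner, $a\simeq0.625$ for a Gibbs student, and $b_p>0$ is explicit. The classical constants therefore cannot be improved. The correction is attained by a threshold with square-wave fringes in the tails of the field distribution. The lower bound rests on a sharp inequality between the Fisher information and the classification error of a Gaussian-smoothed readout.

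## I. Introduction

The output of a parametrized quantum circuit is a trigonometric polynomial in its rotation angles, and repeating gates enlarges the available spectrum [1,2]. For a quantum perceptron, this makes the activation function a design choice. Benatti *et al.* studied the square wave $\operatorname{sgn}\sin(\lambda h)$, first for storage [3] and then for learning [4]. They found that a large frequency produces a first-order transition, while the Gibbs error at large load $\alpha$ is $0.625/\alpha$ for every $\lambda$. This is the law of the classical perceptron [5], whose Bayes error is $0.442/\alpha$ [6].

The reason given in Ref. [4] is that each well-separated decision boundary contributes information and errors in a fixed ratio. That argument does not cover boundaries that are close together on the scale of the student's uncertainty. A readout tuned to $\alpha$ can have such boundaries, as can a fixed readout with structure at all scales. It is therefore natural to ask whether some readout achieves a better ratio.

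The general results we know do not decide this. Amari's universal law concerns the logarithmic loss of a fixed regular model [7], and converting information gain into a lower bound on the error loses a logarithmic factor [8]. Borell's theorem and its extensions show that a threshold has the least error at a *given overlap* with the teacher [9,10]. However, additional boundaries raise the overlap reached at a given load.

Here we solve the problem for binary readouts that are continuous almost everywhere and have label probabilities bounded away from zero. We show that (i) errors bound Fisher information with a sharp constant; (ii) no such readout improves the constants $0.442$ and $0.625$; (iii) the largest relative gain is of order $\ln\alpha/\alpha^2$, with an explicit coefficient; and (iv) periodic fringes in the tails attain it.

## II. Model

An input $\mathbf x\in\{\pm1\}^N$ and weights with $\|\mathbf w\|^2=N$ define the field $h=\mathbf w\cdot\mathbf x/\sqrt N$. The gate of Ref. [4] rotates a readout qubit by the angle $\lambda h$. We allow any processing of $h$ that ends in a binary label $\xi$.

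A *readout* is a Borel function $s:\mathbb R\to[-1,1]$, independent of $N$ and continuous Lebesgue-almost everywhere. It generates labels according to
$$
\mathbb P(\xi=+1\mid h)=f(h):=\tfrac12\,[1+s(h)].
$$
Examples are $\operatorname{sgn}h$, the square wave, and the sign of any trigonometric polynomial. A single measurement shot, $s=\sin\lambda h$, and majority votes over finitely many shots are also included.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $H_2$ for the binary entropy in nats. Under an expectation, $t$ and $z$ are independent standard normal variables. For $0<p\le1/2$, let
$$
\mathcal S_p=\{s:\ p\le\mathbb E f(z)\le1-p\},\qquad U=\varphi\big(\Phi^{-1}(p)\big).
$$
Some condition of this kind is needed, because a constant label is predicted without error.

## III. Teacher-student setting

The teacher $\mathbf w^*$ is uniform on the sphere. It labels $P=\lfloor\alpha N\rfloor$ independent uniform inputs, with independent readout noise. The learner knows $s$ and receives the labeled inputs.

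Let $q_N$ be the posterior probability that a fresh input has label $+1$. We study
$$
\varepsilon_N(\alpha,s)=\mathbb E\,L(q_N),\qquad
L(q)=\begin{cases}\min(q,1-q)&\text{(Bayes)},\\ 2q(1-q)&\text{(Gibbs)}.\end{cases}
$$
The Bayes error is the least average error of any learner using these data, whatever its computational power. The Gibbs error is that of a student drawn from the posterior.

We treat both cases together. Put $\ell=L\circ\Phi$ and
$$
\Lambda=\int_{\mathbb R}\ell,\qquad C_H=\int_{\mathbb R}H_2\circ\Phi\simeq1.8064,\qquad a=\frac{\Lambda}{C_H}. \tag{1}
$$
For Bayes, $\Lambda=\sqrt{2/\pi}$ and $a\simeq0.4417$. For Gibbs, $\Lambda=2/\sqrt\pi$ and $a\simeq0.6247$.

## IV. Replica-symmetric solution

For an overlap $0\le r<1$, define
$$
\psi(r,t)=\mathbb E_zf\big(\sqrt r\,t+\sqrt{1-r}\,z\big),\qquad S(r)=\mathbb E\,H_2(\psi),\qquad \varepsilon(r)=\mathbb E\,L(\psi).
$$
The replica-symmetric potential is
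$$
\mathcal F(r)=\tfrac12\ln(1-r)+\tfrac r2-\alpha S(r). \tag{2}
$$
In Appendix A we deduce from the theorem of Barbier *et al.* [11] that it determines the true errors.

**Proposition 1.** *For every readout and every $\alpha>0$, all limit points of $\varepsilon_N(\alpha,s)$ as $N\to\infty$ lie between the smallest and the largest value of $\varepsilon(r)$ on the global maximizers of $\mathcal F$.*

For $s\in\mathcal S_p$ and $0<r<1$, we measure fields in units of the residual uncertainty:
$$
\sigma=\sqrt{\frac{1-r}{r}},\qquad \Psi(x)=\mathbb E_zf\big(\sqrt{1-r}\,(x+z)\big),\qquad \psi(r,t)=\Psi(t/\sigma). \tag{3}
$$
The stationarity condition, which is the Fisher-information form of Ref. [4], then reads (Appendix A)
$$
W(r):=\mathbb E\left[\frac{\Psi'^2}{\Psi(1-\Psi)}\Big(\frac t\sigma\Big)\right]=\frac r\alpha . \tag{4}
$$
When $r$ is near one, the load thus fixes $W\simeq1/\alpha$ for every readout. Optimizing the readout amounts to minimizing the ratio $\varepsilon/W$.

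## V. Results

*Errors bound information.*—If the Gaussian weight in Eq. (4) is replaced by a flat one, the ratio is minimized exactly by a threshold (Appendix B).

**Theorem 1.** *Let $g:\mathbb R\to[0,1]$ be measurable, and neither almost everywhere $0$ nor almost everywhere $1$. Then $\Psi=g*\varphi$ satisfies, for either loss,*
$$
\int_{\mathbb R}L(\Psi)\,dx\ \ge\ a\int_{\mathbb R}\frac{\Psi'^2}{\Psi(1-\Psi)}\,dx . \tag{5}
$$
*If the left side is finite, equality holds if and only if $g$ is almost everywhere the indicator of a half-line.*

The two integrands cannot be compared pointwise. For a threshold they are $\ell$ and
$$
j=\frac{\varphi^2}{\Phi(1-\Phi)},
$$
and $j/\ell$ is unbounded. We show instead that the difference of the two sides of Eq. (5) has an integrand equal to a total derivative plus a nonnegative term.

*The optimal learning curve.*—The information profile $j$ is wider than the error profile $\ell/a$, which has the same integral. The difference is measured by
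$$
M=\frac12\int_{\mathbb R}y^2\Big[j(y)-\frac{\ell(y)}a\Big]dy>0,\qquad b_p=\frac{8M}{27\,C_H^3\,U^2}. \tag{6}
$$
Numerically, $M\simeq0.501$ and $b_{1/2}\simeq0.158$ for Bayes, while $M\simeq0.351$ and $b_{1/2}\simeq0.111$ for Gibbs.

**Theorem 2.** *Fix $p\in(0,1/2]$ and either loss. As $\alpha\to\infty$,*
$$
\inf_{s\in\mathcal S_p}\ \liminf_{N\to\infty}\varepsilon_N(\alpha,s)=\frac a\alpha\left[1-\big(b_p+o(1)\big)\frac{\ln\alpha}{\alpha^2}\right]. \tag{7}
$$
*The same formula holds with $\limsup$ in place of $\liminf$.*

The infimum is taken separately at each load, so the bound covers readouts tuned to $\alpha$. The lower bound is proved in Appendix C.

*The optimal readout.*—Let $\lambda=\alpha/\ln^2\alpha$, $d=\pi/\lambda$ and $h_0=\Phi^{-1}(1-p)$. Let $\tau$ be the odd multiple of $d$ nearest to the solution $y$ of $4\Phi(-y)=Ud$, so that $\tau^2\sim2\ln\alpha$. In Appendix D we prove that the expansion (7) is attained by
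$$
s^{\rm opt}_\alpha(h)=\begin{cases}\operatorname{sgn}(h-h_0),&|h|<\tau,\\ \operatorname{sgn}\sin(\lambda h),&|h|\ge\tau.\end{cases} \tag{8}
$$
Because $M>0$, a boundary placed where the Gaussian density is convex has a slightly better ratio of information to errors. The relative curvature of that density is largest in the tails. The fringes in Eq. (8) occupy a vanishing fraction of the inputs, but they supply one third of $W$.

*Square waves of fixed frequency.*—The same calculation identifies the order at which the frequency enters the learning curve of Ref. [4].

**Proposition 2.** *Fix $\lambda>0$, and let $\Theta_\lambda=\sum_{i\in\mathbb Z}\varphi(i\pi/\lambda)$ and $\Xi_\lambda=\sum_{i\in\mathbb Z}\varphi''(i\pi/\lambda)$. For $s=\operatorname{sgn}\sin\lambda h$, every limit point of $\varepsilon_N$ equals*
$$
\frac a\alpha\left[1-\frac{\Gamma_\lambda+o(1)}{\alpha^2}\right],\qquad \Gamma_\lambda=\frac{C_H\Theta_\lambda+M\,\Xi_\lambda}{(C_H\Theta_\lambda)^3}, \tag{9}
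$$
*as $\alpha\to\infty$. For $s=\operatorname{sgn}h$ the same holds with $\Gamma_0$, defined by keeping only $i=0$. Moreover, $\Gamma_\lambda>\Gamma_0$ for all sufficiently small $\lambda>0$.*

A slow square wave therefore generalizes strictly better than the classical perceptron at large load. At $\alpha=50$, Eq. (9) gives the Gibbs values $\alpha\varepsilon\simeq0.6243$, $0.6245$ and $0.6246$ for $\lambda=0$, $2$ and $3$. These agree with the numerical values in Ref. [4].

## VI. Discussions

The frequency-independent law of Ref. [4] is the best that readout design can achieve in this model, up to a relative correction of order $\ln\alpha/\alpha^2$. Richer spectra and finite-shot noise cannot lower its constant. The Bayes version of the bound applies to every learner, classical or quantum, that receives the classical training set.

The proof uses binary labels and a single field in an essential way. We do not know whether the same constants are optimal for measurements with more than two outcomes. Readouts that depend on $N$, and label probabilities that vanish as $\alpha$ grows, also lie outside Theorem 2.

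## Appendix A: Exactness of the replica-symmetric errors

Here we prove Proposition 1 and Eq. (4). We use the following case of Theorem 1 of Ref. [11].

Let $\mathbf w$ have independent $\mathcal N(0,1)$ entries, and let the inputs $X$ be uniform and binary. Let $y^\mu=\chi(\mathbf w\cdot\mathbf x^\mu/\sqrt N,A^\mu)$, with independent, identically distributed noise variables $A^\mu$. Assume that $\chi$ takes finitely many values in $\mathbb N$, and that $\chi(\cdot,A)$ is continuous almost everywhere for almost every $A$. If $P/N\to\alpha>0$, then
$$
\frac{H(\mathbf y\mid X)}N\to\min_{0\le r<1}\Big\{I(r)+\alpha H\big(\chi(\sqrt r\,t+\sqrt{1-r}\,z,A)\,\big|\,t\big)\Big\}, \tag{A1}
$$
where $I(r)=-\frac12[\ln(1-r)+r]$.

Reference [4] treats binary inputs and discontinuous channels as outside the scope of that theorem. Its hypotheses do admit both: they require only independent, centered, unit-variance inputs with bounded third moments, and continuity almost everywhere. What remains is to change the prior and to pass from entropies to errors.

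**Proof of Proposition 1.** A readout is an admissible channel, with $\chi=\mathbf 1\{A<f(h)\}$ and $A$ uniform on $[0,1]$. Indeed, the level set $\{f=A\}$ is null for all but countably many $A$.

*Spherical prior.* Write the Gaussian vector as a spherical one times an independent factor tending to $1$, and use the same inputs and noise for both. The two fields converge jointly in law to $(z,z)$. By continuity almost everywhere, corresponding labels differ with probability $o(1)$. Fano's inequality, applied label by label, shows that the two entropies differ by $o(N)$. Hence Eq. (A1) also holds for the spherical prior.

*Noisy test labels.* Fix $0<\eta<1/2$. Let $\mathcal H(P,P')$ be the entropy, given the inputs, of $P$ ordinary labels and $P'$ further labels that are flipped independently with probability $\eta$.

Apply Eq. (A1) at load $\alpha+\beta$ to the channel that selects an example with probability $\beta/(\alpha+\beta)$, flags it, and applies the random flip. The entropy of the flags cancels between the two sides. The number of flags fluctuates by $O(\sqrt N)$, and each label changes $\mathcal H$ by at most $\ln2$. Therefore
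$$
\frac{\mathcal H(\lfloor\alpha N\rfloor,\lfloor\beta N\rfloor)}N\to E(\alpha,\beta):=\min_r\{I(r)+\alpha S(r)+\beta S_\eta(r)\},
$$
where $S_\eta(r)=\mathbb E H_2(\eta+(1-2\eta)\psi)$.

Suppose first that $\mathcal F$ has a unique maximizer $r_\star$. All the functions involved are continuous on $[0,1)$, and for bounded loads the minimizers stay in a compact subset of this interval. They therefore tend to $r_\star$ as $(\alpha',\beta)\to(\alpha,0)$. The difference quotient below lies between the values of $S_\eta$ at the minimizers for $(\alpha',\beta)$ and $(\alpha',0)$, so
$$
\frac{E(\alpha',\beta)-E(\alpha',0)}{\beta}\to S_\eta(r_\star). \tag{A2}
$$

Let $e_N=\mathbb E H_2(\eta+(1-2\eta)q_N)$, the entropy of one noisy label given $P$ ordinary examples. The chain rule gives
$$
\mathcal H(P,P')-\mathcal H(P,0)\ \le\ P'e_N\ \le\ \mathcal H(P-P',P')-\mathcal H(P-P',0).
$$
On the left, each noisy label is conditioned on at least $P$ ordinary examples. On the right, each is conditioned on a degraded version of at most $P$ ordinary examples. Taking $P'=\lfloor\beta N\rfloor$, then $N\to\infty$ and $\beta\to0$, Eq. (A2) yields $e_N\to S_\eta(r_\star)$.

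*From entropies to errors.* Use the expansion
$$
H_2\Big(\frac{1+y}2\Big)=\ln2-\sum_{i\ge1}\frac{y^{2i}}{2i(2i-1)}
$$
with $y=(1-2\eta)(2q_N-1)$. Since $\eta$ is arbitrary, every subsequential limit law of $(2q_N-1)^2$ has the same moments as $(2\psi(r_\star,t)-1)^2$. These variables are bounded, so the laws coincide. Both losses are continuous functions of $(2q-1)^2$, and thus $\varepsilon_N\to\varepsilon(r_\star)$.

*Exceptional loads.* The function $\alpha\mapsto\max_r\mathcal F$ is convex, so it is differentiable outside a countable set. At a point of differentiability all maximizers have the same $S(r)$, hence the same $I(r)$, hence the same $r$.

Since $L$ is concave, $\varepsilon_N$ is nonincreasing in $\alpha$. Approach any $\alpha$ from above and from below through points of differentiability. Along subsequences the maximizers converge to maximizers at $\alpha$, and continuity of $\varepsilon(r)$ gives the two claimed bounds. ∎

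**Proof of Eq. (4).** Let $B_r$ be a standard Brownian motion. The martingale $Y_r=\mathbb E[f(B_1)\mid B_r]$ has the law of $\psi(r,t)$. Itô's formula for $H_2(Y_r)$ gives
$$
S'(r)=-\frac{W(r)}{2(1-r)}.
$$
Taking expectations is legitimate because the slope bound in Eq. (B1) below makes both Itô coefficients bounded for $r$ away from $1$. Hence $\mathcal F'(r)=[\alpha W(r)-r]/[2(1-r)]$. ∎

## Appendix B: The information-error inequality

We derive a pointwise identity from which both lower bounds follow. Throughout, $c=1/a$ and $Q(y)=\Phi(-|y|)$, so that $Q\le\ell\le2Q$. The only quadrature used in the proofs is $C_H>1.8$, which gives $c>1.595$ for both losses.

We also use the normal hazard rate $\rho=\varphi/(1-\Phi)$. It satisfies $\rho'(y)=\rho(y)[\rho(y)-y]$, with $0<\rho'<1$ and $\rho''>0$ [14]. In particular, $\rho'\ge\rho'(0)=2/\pi>1/2$ on $[0,\infty)$.

### 1. Slope and curvature

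For $\Psi=g*\varphi$ as in Theorem 1, set
$$
u=\Phi^{-1}(\Psi),\qquad v=u'.
$$
The integrands in Eq. (5) become $\ell(u)$ and $j(u)v^2$. The first bound below is due to Bakry and Ledoux [12]; see Ref. [13] for its use in noise stability. The second comes from the standard log-convexity of Laplace transforms.

**Proposition 3.** *At every point,*
$$
|v|\le1,\qquad \operatorname{sgn}(u)\,u''\le\Big(1-\frac{v^2}2\Big)\frac{Q(u)}{\varphi(u)}. \tag{B1}
$$

*Proof.* We have $\varphi(u)v=\Psi'(x)=\mathbb E[z\,g(x+z)]$. Among $[0,1]$-valued functions of $z$ with mean $\Phi(u)$, this expectation is largest in modulus for the indicator of a half-line, where the modulus is $\varphi(u)$. Thus $|v|\le1$.

Next, the function
$$
e^{x^2/2}\,[1-\Psi(x)]=\int[1-g(y)]\,\varphi(y)\,e^{xy}\,dy
$$
is log-convex. Therefore $[\ln(1-\Phi(u))]''\ge-1$, that is, $\rho'(u)v^2+\rho(u)u''\le1$. For $u\ge0$ this gives the second bound, since $\rho'(u)\ge1/2$. For $u<0$, replace $g$ by $1-g$. ∎

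### 2. An auxiliary function

Define the odd function $k$ and the even function $m$ by
$$
k(y)=\int_0^y(c\ell-j),\qquad m(y)=\int_{|y|}^\infty k .
$$

**Proposition 4.** *We have $\int_{\mathbb R}j=C_H$. There is $c_0>0$ such that, for $y\ge0$,*
$$
c_0\min(y,1)\,\varphi(y)\le k(y)\le1.05\,\varphi(y). \tag{B2}
$$
*Moreover, $0<m\le1.05\,Q$, $m''=j-c\ell$, and $\int_{\mathbb R}m=M$.*

*Proof.* The function $H=H_2\circ\Phi$ satisfies $H''+yH'=-j$. Integration gives $\int j=C_H=\int c\ell$. Hence $k(\infty)=0$, and $k(y)=\int_y^\infty(j-c\ell)$.

Comparing the Gaussian measure of a square with that of its circumscribed disk gives $(2\Phi(y)-1)^2\le1-e^{-y^2}$. This is equivalent to $j\le2/\pi$. For $y\ge0$,
$$
j=\frac{\varphi^2}{1-\Phi}+\frac{\varphi^2}{\Phi}=y\varphi+(\rho'+j)\,Q\le y\varphi+1.637\,Q. \tag{B3}
$$
Thus $j-c\ell\le y\varphi+0.042\,Q$. Since $\int_y^\infty Q\le\varphi(y)$, the upper bound in Eq. (B2) follows.

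For the lower bound, convexity of $\rho$ shows that
$$
\frac{\varphi(y)}{\Phi(y)[1-\Phi(y)]}=\rho(y)+\rho(-y)
$$
is strictly increasing on $[0,\infty)$. The ratio $j/\ell$ is the square of this function times $\Phi$ for Bayes, or times $1/2$ for Gibbs. So $k'$ changes sign at most once on $[0,\infty)$.

Now $k(0)=k(\infty)=0$ and $k'(0)=c/2-2/\pi>0$, which forces $k>0$ on $(0,\infty)$. The identity in Eq. (B3) also gives $k/\varphi\to1$ at infinity. These facts prove the lower bound.

The statements about $m$ follow from Eq. (B2) and two integrations by parts. ∎

### 3. The pointwise identity

As in a calibration argument in the calculus of variations, we subtract a total derivative that accounts exactly for the threshold. Let
$$
\zeta(v)=\tfrac12(3v-v^3).
$$
Since $\zeta(\pm1)=\pm1$ and $\zeta'(\pm1)=0$, the whole remainder carries a factor $1-v^2$.

**Proposition 5.** *At every point,*
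$$
c\ell(u)-j(u)v^2=\big[k(u)\zeta(v)\big]'+D,\qquad D\ge\frac{1-v^2}{100}\,\big[Q(u)+j(u)v^2\big]. \tag{B4}
$$
*In addition, for an absolute constant $C$,*
$$
(1-v^2)\big[\,Q(u)+|k(u)v|+|k(u)u''|\,\big]\le CD. \tag{B5}
$$

*Proof.* The derivative equals $(c\ell-j)v\zeta+k\zeta'u''$. Using
$$
1-v\zeta=(1-v^2)\Big(1-\frac{v^2}2\Big),\qquad v\zeta-v^2=\frac{v^2(1-v^2)}2,\qquad \zeta'=\frac32(1-v^2),
$$
we obtain
$$
D=(1-v^2)\Big[\Big(1-\frac{v^2}2\Big)c\ell+\frac{jv^2}2-\frac32\,k\,u''\Big]. \tag{B6}
$$
Because $k(u)$ has the sign of $u$, Eqs. (B1) and (B2) give $\frac32ku''\le1.575\,(1-v^2/2)Q$. Since $c\ell\ge1.595\,Q$, the bracket is at least $Q/100+jv^2/2$. This proves Eq. (B4) and the bound on the first term of Eq. (B5).

For the second term, $\varphi^2\le jQ$ implies $|kv|\le1.05\sqrt{jv^2Q}\le Q+jv^2$. For the third, Eq. (B6) gives
$$
\tfrac32(1-v^2)|ku''|\le D+(1-v^2)(2cQ+jv^2)\le CD. \qquad ∎
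$$

**Proof of Theorem 1.** We may assume $\int\ell(u)<\infty$. There are then sequences tending to $+\infty$ and to $-\infty$ along which $|u|\to\infty$, and hence $k(u)\to0$. Integrating Eq. (B4) between them gives
$$
c\int\ell(u)=\int j(u)v^2+\int D,
$$
which proves Eq. (5).

Equality holds exactly when $D\equiv0$, that is, when $v^2\equiv1$. This means $\Psi(x)=\Phi(\pm(x-x_0))$. Gaussian convolution is injective on bounded functions, so $g$ is then the indicator of a half-line. ∎

## Appendix C: Lower bound on the learning curve

We now restore the Gaussian weight. The functions $u$, $v$ and $D$ are built from $\Psi$ in Eq. (3), and are evaluated at $x=t/\sigma$ inside expectations. All constants and error terms are uniform over $s\in\mathcal S_p$.

### 1. An isoperimetric estimate

**Proposition 6.** *Let $G:\mathbb R\to\mathbb R$ be $(1/\sigma)$-Lipschitz, with $\mathbb P(G(t)\ge0)=\Phi(y_0)$ for a finite $y_0$. Then*
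$$
\mathbb E\,\ell(G(t))\ge\sigma\int\ell(y)\,\varphi(y_0+\sigma y)\,dy. \tag{C1}
$$
*Consequently, there are $\varepsilon_0,C>0$, depending only on $p$, such that $\varepsilon(r)\le\varepsilon_0$ implies $r>0$ and $\sigma\le C\varepsilon(r)$.*

*Proof.* The Gaussian isoperimetric inequality states that the $\delta$-neighborhood of a set of measure $\Phi(y_0)$ has measure at least $\Phi(y_0+\delta)$ [15]. Apply it to $\{G\ge0\}$ and to its complement. For $y>0$ this gives
$$
\mathbb P(G\ge-y)\ge\Phi(y_0+\sigma y),\qquad \mathbb P(G\le y)\ge\Phi(-y_0+\sigma y).
$$
Hence $\mathbb P(|G|\le y)\ge\mathbb P(|t-y_0|\le\sigma y)$. Since $\ell$ decreases with the modulus of its argument, Eq. (C1) follows.

We have $\varepsilon(0)\ge p$, so a small error implies $r>0$. Take $G(t)=u(t/\sigma)$. Then
$$
\big|\mathbb P(G\ge0)-\mathbb E f(z)\big|\le\mathbb E\,Q(u)\le\varepsilon(r). \tag{C2}
$$
For $\varepsilon(r)\le p/2$ this bounds $|y_0|$, and Eq. (C1) gives $\varepsilon(r)\ge\min(\sigma,1)/C$. The second claim follows. ∎

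### 2. Proof of the lower bound in Theorem 2

By Proposition 1, it suffices to bound $\varepsilon=\varepsilon(r)$ at every maximizer $r$. We may assume $\varepsilon\le a/\alpha$, since otherwise there is nothing to prove. Proposition 6 and Eq. (4) then give
$$
\sigma=O(1/\alpha),\qquad W=\frac1{\alpha(1+\sigma^2)}=\frac1\alpha+O(\alpha^{-3}). \tag{C3}
$$
We use Gaussian integration by parts in the form
$$
\mathbb E\big[\theta(t)K'(t/\sigma)\big]=\sigma\,\mathbb E\big[(t\theta(t)-\theta'(t))\,K(t/\sigma)\big]. \tag{C4}
$$

*Step 1: averaging the identity.* Let $\Delta=\mathbb E D$. Averaging Eq. (B4) gives
$$
c\varepsilon-W=\Delta+\sigma\,\mathbb E[t\,k(u)\zeta(v)].
$$
To justify this, integrate over bounded intervals and pass to the limit. The functions $k\zeta$, $\ell$ and $jv^2$ are bounded and $D\ge0$, so the limit exists and $\Delta<\infty$.

Write $\zeta=v+v(1-v^2)/2$. Since $k(u)v=-[m(u)]'$, Eq. (C4) shows that the first part contributes $-\sigma^2\mathbb E[(t^2-1)m(u)]$.

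By Eq. (B5), the second part contributes at most $C\sigma\Delta\ln\alpha$ in modulus on $|t|\le\ln\alpha$. On the complement it contributes $O(\alpha^{-4})$. For large $\alpha$, therefore,
$$
c\varepsilon\ge\frac1\alpha+\frac\Delta2-\sigma^2\,\mathbb E[t^2m(u)]-O(\alpha^{-3}). \tag{C5}
$$

*Step 2: isolating the tails.* Set $T=(\ln\alpha)^{1/4}$. Let $\theta$ vanish for $|t|\le T$, equal $1$ for $|t|\ge T+1$, and interpolate linearly. Since $m\le1.05\,\ell$ and $m\le1$,
$$
\begin{aligned}
\mathbb E[t^2m(u)]&\le1.05\,(T+1)^2\varepsilon+2\ln\alpha\;\mathbb E[\theta\,m(u)]+\mathbb E\big[t^2\,\mathbf 1\{t^2>2\ln\alpha\}\big]\\
&=2\ln\alpha\;\mathbb E[\theta\,m(u)]+o(\ln\alpha/\alpha).
\end{aligned} \tag{C6}
$$

*Step 3: replacing $m$ by the error profile.* Define
$$
n(y)=\int_0^y\Big(m-\frac M\Lambda\,\ell\Big).
$$
This function is odd, vanishes at infinity, and satisfies $|n'|\le CQ$. It follows that $|n(y)|\le C\min(|y|,1)\,Q(y)$, and so $|n|\le C|k|$ by Eq. (B2). Equation (B5) now gives
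$$
\big|n'(u)-[n(u)\zeta(v)]'\big|=\big|n'(u)(1-v\zeta)-n(u)\zeta'(v)u''\big|\le CD.
$$
By Eq. (C4) and the Cauchy–Schwarz inequality,
$$
\big|\mathbb E\big[\theta\,[n(u)\zeta(v)]'\big]\big|\le C\sigma\,\mathbb E[(1+|t|)\,Q(u)]\le C\sigma\sqrt\varepsilon=o(1/\alpha).
$$
Combining the last two bounds,
$$
\mathbb E[\theta\,m(u)]\le\frac M\Lambda\,\mathbb E[\theta\,\ell(u)]+C\Delta+o(1/\alpha). \tag{C7}
$$

*Step 4: errors forced in the bulk.* Let $G(t)=u(t/\sigma)$ on $[-T,T]$. Continue $G$ linearly on each side, moving away from zero with slope of modulus $1/\sigma$. The region $|t|>T$ contributes at most $\sigma\Lambda\varphi(T)=o(\sigma)$ to $\mathbb E\,\ell(G)$.

By Eq. (C2), and because $T\to\infty$, the probability $\mathbb P(G\ge0)$ lies within $o(1)$ of $[p,1-p]$. Thus $\varphi(y_0)\ge U-o(1)$, and Eq. (C1) yields
$$
\mathbb E\big[\ell(u)\,\mathbf 1\{|t|\le T\}\big]\ge\sigma\Lambda U-o(1/\alpha).
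$$
The total error is at most $a/\alpha=\Lambda/(C_H\alpha)$, so
$$
\mathbb E[\theta\,\ell(u)]\le\Lambda\Big(\frac1{C_H\alpha}-\sigma U\Big)+o(1/\alpha). \tag{C8}
$$

*Step 5: optimization.* Insert Eqs. (C6)–(C8) into Eq. (C5). The coefficient of $\Delta$ is $1/2-O(\sigma^2\ln\alpha)>0$, so this term can be dropped. We obtain
$$
c\varepsilon\ge\frac1\alpha-2M\ln\alpha\cdot\sigma^2\Big(\frac1{C_H\alpha}-\sigma U\Big)-o\Big(\frac{\ln\alpha}{\alpha^3}\Big).
$$
For $\sigma\ge0$, the cubic $\sigma^2[1/(C_H\alpha)-\sigma U]$ is largest at $\sigma=2/(3C_HU\alpha)$, where it equals $4/(27C_H^3U^2\alpha^3)$. Hence
$$
c\varepsilon\ge\frac1\alpha-\big(b_p+o(1)\big)\frac{\ln\alpha}{\alpha^3}. \qquad ∎
$$

## Appendix D: Readouts with separated boundaries

We first give the boundary-layer approximation of Ref. [4] a uniform error term. We then apply it to Eq. (8) and to square waves.

### 1. Boundary layers

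**Proposition 7.** *Let $s$ take the values $\pm1$ and change sign exactly at points $h_i$ that are at least $d$ apart. Let $0<r<1$, put $t_i=h_i/\sqrt r$, and assume $R=d/\sqrt{1-r}\ge1$. Then $\varepsilon(r)$, $W(r)$ and $S(r)$ equal*
$$
\sigma\int G(y)\sum_i\varphi(t_i+\sigma y)\,dy+O(e^{-c_1R^2}), \tag{D1}
$$
*with $G=\ell$, $j$ and $H_2\circ\Phi$, respectively. The constant $c_1>0$ and the implied constant are absolute.*

*Proof.* In the variable $x$, the boundaries $x_i=h_i/\sqrt{1-r}$ are at least $R$ apart. We show that each integrand equals $\sum_iG(x-x_i)+O(e^{-c_1R^2})$, uniformly in $x$. Both sides are bounded, so we may take $R$ large. The terms with $|x-x_i|>R/4$ sum to $O(e^{-c_1R^2})$.

Suppose $|x-x_i|\le R/4$ for some $i$. All other boundaries are then at distance at least $3R/4$. Thus $\Psi$ and $\Psi'$ differ from their values for the single boundary $x_i$ by $O(e^{-9R^2/32})$. Meanwhile $\Psi(1-\Psi)\ge e^{-R^2/32}/(CR)$, which gives the claim in this case.

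Otherwise $Q(u)\le2\Phi(-R/4)$. Each integrand is at most $C\sqrt{Q(u)}$, so the claim holds again. Averaging over $x=t/\sigma$ proves Eq. (D1). ∎

Since $c\ell-j=-m''$, two integrations by parts give
$$
c\varepsilon(r)-W(r)=-\sigma^3\int m(y)\sum_i\varphi''(t_i+\sigma y)\,dy+O(e^{-c_1R^2}). \tag{D2}
$$

### 2. Proof of the upper bound in Theorem 2

Take $\alpha$ large. On $|h|\ge\tau$, both the square wave and $\operatorname{sgn}(h-h_0)$ are odd. The readout (8) therefore has $\mathbb E f(z)=p$ and belongs to $\mathcal S_p$. Its boundaries are $h_0$ and the multiples of $d$ of modulus at least $\tau$. Since $d\tau\to0$, the rounding in the definition of $\tau$ leaves $4\Phi(-\tau)\sim Ud$.

Suppose $\sigma=O(\ln\alpha/\alpha)$ and $|y|\le\ln\alpha$. The tail points $t_i+\sigma y$ form two arithmetic progressions with step $d(1+o(1))$, starting at $\pm\tau+o(1/\tau)$. Both $\varphi$ and $\varphi''$ are positive and decreasing beyond $\sqrt3$. Comparison with integrals gives, uniformly in $y$,
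$$
\begin{aligned}
\sum_i\varphi(t_i+\sigma y)&=U+\frac{2\Phi(-\tau)}d+o(1)=\frac{3U}2+o(1),\\
\sum_i\varphi''(t_i+\sigma y)&=(1+o(1))\,\frac{2\tau\varphi(\tau)}d=(1+o(1))\,U\ln\alpha .
\end{aligned} \tag{D3}
$$
For $|y|>\ln\alpha$ both sums are $O(1/d)$. That range therefore contributes less than any power of $1/\alpha$ to Eqs. (D1) and (D2). The same is true of the remainders, because $R\ge d/\sigma\ge(\ln\alpha)/C$.

We next check that every maximizer satisfies the assumed bound on $\sigma$. At $r_0=1-\alpha^{-2}$, Eqs. (D1) and (D3) give $S(r_0)=O(1/\alpha)$, so $\mathcal F(r_0)\ge-\ln\alpha-C$. Any maximizer $r$ then obeys
$$
\alpha S(r)\le-\mathcal F(r)\le\ln\alpha+C.
$$
Since $L\le2H_2$, this gives $\varepsilon(r)=O(\ln\alpha/\alpha)$. Proposition 6 yields $r>0$ and $\sigma=O(\ln\alpha/\alpha)$.

Equations (4), (D1) and (D3) now give
$$
\sigma=\frac{2+o(1)}{3C_HU\alpha},\qquad W=\frac1\alpha+O(\alpha^{-3}).
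$$
Substituting in Eq. (D2),
$$
c\varepsilon(r)=\frac1\alpha-(1+o(1))\,\sigma^3MU\ln\alpha=\frac1\alpha-\big(b_p+o(1)\big)\frac{\ln\alpha}{\alpha^3}.
$$
This holds at every maximizer, so Proposition 1 completes the proof. ∎

### 3. Proof of Proposition 2

Here $d=\pi/\lambda$ is fixed, and for the sign readout we may take $d=1$. As $\sigma\to0$, the sums $\sum_i\varphi(t_i+\sigma y)$ and $\sum_i\varphi''(t_i+\sigma y)$ are uniformly bounded. They converge for each $y$ to $\Theta_\lambda$ and $\Xi_\lambda$.

Comparison with $r_0=1-\alpha^{-2}$ again shows that every maximizer has $\sigma=O(\ln\alpha/\alpha)$. Equations (4) and (D1) then give $\sigma\sim1/(C_H\Theta_\lambda\alpha)$. By Eq. (D2),
$$
c\varepsilon(r)=\frac{1-\sigma^2}\alpha-\sigma^3M\,\Xi_\lambda+o(\alpha^{-3}).
$$
Together with Proposition 1, this is Eq. (9).

Finally, as $\lambda\to0$,
$$
\Theta_\lambda-\varphi(0)\sim2\varphi(\pi/\lambda),\qquad \Xi_\lambda-\varphi''(0)\sim2(\pi/\lambda)^2\varphi(\pi/\lambda).
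$$
The change in $\Xi_\lambda$ dominates, and $M>0$. Hence $\Gamma_\lambda>\Gamma_0$ for all sufficiently small $\lambda>0$. ∎
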